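\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\one}{\bm{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\title{Skip Connections in the Spin Glass Model:\\
A Barrier for Residual Networks \& an Architecture That Breaks It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Littwin and Wolf modeled the loss of a Residual Network as a spherical spin glass, and argued that growing scales let the network profit from its depth while staying easy to train. We ask how much loss can actually be removed in such models. We normalize the variance, let the number of weights tend to infinity, and consider algorithms that are Lipschitz in the disorder. For a ResNet of depth $p$ with single-layer blocks, no choice of scales gives an energy (negative loss) above $2\sqrt{1-1/p}$, which the conventional network already attains. With separate weights in each layer, we show that redirecting the same skip connections to the output raises the attainable energy to $\sqrt{\log p+\log\log p+O(1)}$. This is within $O(1/\sqrt{\log p})$ of the largest global optimum of any architecture of depth $p$, and an explicit algorithm reaches it. In the same model we determine what such gains require: the best squared energy is $\log s+\log\log s+O(1)$ with $s$ shortcuts, and $(1+o(1))k$ with series-parallel blocks nested $k$ times.
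\end{abstract}

\section{Introduction}

A Residual Network~\citep{he2016} (ResNet) can be unfolded into an ensemble of paths of different depths~\citep{veit2016}. Building on~\citet{choromanska2015}, \citet{lw2016} turned this picture into a mixed spherical spin glass. They showed that the scale of the weights, which batch normalization controls, sets the typical depth of the ensemble. They proposed that a ResNet starts shallow, where critical points are fewer, and acquires the capacity of a deep network as its scales grow.

Since then, it has become possible to test such a proposal by computing what algorithms achieve. \citet{subag2021} gave an algorithm for spherical spin glasses, and \citet{hs2021,hs2023a,hs2023b} identified the exact threshold of Lipschitz algorithms, a class that includes gradient methods run for a dimension-free time. We call this threshold the \emph{trainable energy}. For the conventional network of depth $p$ it equals $2\sqrt{1-1/p}$, a value that Langevin dynamics approaches at low temperature~\citep{sellke2023}. The global optimum is much larger, about $\sqrt{\log p}$, both with tied weights~\citep{abc2013} and with separate weights in each layer~\citep{dm2024,bs2025}.

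When the layers have separate weights, the threshold is the value of a variational problem with one unknown function per layer. Huang and Sellke describe its maximizers by differential equations, and give closed forms for a single group of weights, for a single path, and for strong external fields. They also give numerical examples in which the maximizers break the symmetries of the model. To our knowledge, the dependence of the threshold on the wiring of the network has not been determined.

We first show that the mechanism of Littwin and Wolf has a hard limit. In their model, and in its version with separate weights, the trainable energy of a ResNet is never above that of the conventional network. This holds for all widths and scales, including learned scales. Allowing many layers or many parallel branches in each residual block leaves it below $2.6$.

The limit is caused by the placement of the skip connections. In the model with separate weights, we send each of the $p-1$ skip connections to the output. The trainable energy then grows like $\sqrt{\log p}$, and its distance from the best global optimum over all architectures of depth $p$ tends to zero. The algorithm opens the layers one at a time and keeps enlarging the earlier ones, so that the ensemble does become deeper during training. We then prove asymptotically matching upper and lower bounds in terms of the number of shortcuts and of the nesting depth of the blocks.

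Our upper bounds on the trainable energy start from the hardness theorem of~\citet{hs2023a}. The constructions are self-contained. They use orthogonal increments, an idea due to~\citet{subag2021} and~\citet{montanari2019} and extended to several groups of weights by~\citet{hs2023b}, together with Gaussian conditioning as in~\citet{bolthausen2014}. A front that travels along a chain of blocks is also the mechanism of spatial coupling in coding theory~\citep{kudekar2011}. All of our results concern the spin glass models, and none is a statement about ReLU networks on real data.

\section{A recap of the model and of its algorithmic threshold}
\label{sec:recap}

Our notation is collected in Appendix~\ref{sec:notations}. \citet{lw2016} study a network of $p$ layers in which every layer but the first has a parallel identity connection. They adopt four approximations from~\citet{choromanska2015}: the inputs of different paths are independent Gaussians, there are only $\Lambda$ distinct weights, these are spread evenly over the network, and they lie on a sphere. After rescaling the weights to a unit vector $w$, the loss is, up to constants, $-H(w)$, where
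\begin{equation}\label{eq:lw}
H(w)=\frac1{\sqrt\Lambda}\sum_{r=1}^p\epsilon_r\langle J_r,w^{\otimes r}\rangle,
\qquad \epsilon_r=\frac1z\binom{p-1}{r-1}\beta^r .
\end{equation}
The tensors $J_r$ have independent standard Gaussian entries, $\beta>0$ is proportional to the scale of the weights, and $z$ makes $\sum_r\epsilon_r^2=1$. We call $H$ the energy, and our goal is to maximize it.

Eq.~\ref{eq:lw} is a special case of the multi-species spherical spin glass. There, the weights form finitely many groups $w_e\in\mathbb R^{\Lambda_e}$ with $\|w_e\|\le1$ and $\sum_e\Lambda_e=\Lambda$. As $\Lambda\to\infty$, the ratios $\Lambda_e/\Lambda$ tend to \emph{widths} $\alpha_e>0$. For a finite family of nonempty lists $P$ of groups, and coefficients with $\sum_P\epsilon_P^2=1$, put
\begin{equation}\label{eq:H}
H(w)=\frac1{\sqrt\Lambda}\sum_P\epsilon_P\Big\langle J_P,\bigotimes_{e\in P}w_e\Big\rangle,
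\qquad \xi(q)=\sum_P\epsilon_P^2\prod_{e\in P}q_e .
\end{equation}
Then $\E H(w)H(w')=\xi\big((\langle w_e,w'_e\rangle)_e\big)/\Lambda$.

\begin{definition}
A Lipschitz algorithm is a sequence of maps $J\mapsto w(J)$ into the product of the unit balls, with $\|w(J)-w(J')\|_2\le\tau\Lambda^{-1/2}\|J-J'\|_2$ for some $\tau$ independent of $\Lambda$. It may use an independent random seed. The trainable energy $\ALG$ is the supremum of the numbers $E$ for which some Lipschitz algorithm has $H(w(J))\ge E$ with probability tending to one. The global optimum is $\OPT=\limsup_{\Lambda\to\infty}\E\max_wH(w)$.
\end{definition}

Gaussian concentration gives $\ALG\le\OPT$. A \emph{trajectory} is a collection of nondecreasing $C^1$ functions $\kappa,q_e:[0,1]\to[0,1]$ with $q_e(1)=1$ for every $e$. Define
\begin{equation}\label{eq:A}
F_e(t)=\kappa(t)\,\partial_e\xi(q(t)),\qquad
\A=\sup_{\kappa,q}\ \sum_e\sqrt{\alpha_e}\int_0^1\sqrt{q_e'(t)F_e'(t)}\,dt .
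\end{equation}

\begin{fact}[{\citealp[Theorem~1]{hs2023a}}]\label{fact:hs}
Suppose that $\xi$ has no linear terms. For all $\tau,\eta>0$ there is $c>0$ such that, for large $\Lambda$, every algorithm with Lipschitz parameter $\tau$ satisfies $\Pr[H(w(J))\ge\A+\eta]\le e^{-c\Lambda}$.
\end{fact}

Huang and Sellke fix a particular time parametrization of the trajectories. Dropping this restriction, as we did, cannot decrease the supremum.

\section{Architectures and multi-species spin glass models}

Eq.~\ref{eq:lw} ties the weights of all layers together, and so it retains only the distribution of path depths. To keep the wiring as well, we make the same approximations within each layer, and give different layers different weights.

\begin{definition}\label{def:arch}
An architecture is a finite directed acyclic multigraph with one input and one output, in which every edge lies on an input-output path. Each edge is a layer or an identity connection, and every input-output path contains a layer. Each edge has a scale $\lambda_e>0$, and each layer has its own group of weights, of width $\alpha_e$. The energy is given by Eq.~\ref{eq:H}, with one term for each input-output path. The list $P$ consists of the layers on the path, and $\epsilon_P$ is proportional to the product of all the scales along it. The depth is the largest number of layers on a path.
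\end{definition}

The scales play the role of the batch normalization multipliers. All architectures are compared at the same variance and the same total number of weights. The graph is fixed while $\Lambda\to\infty$. For example, the ResNet with single-layer blocks has
\begin{equation}\label{eq:res}
\xi(q)=q_1\prod_{l=2}^p(1-b_l+b_lq_l),
\end{equation}
where $b_l\in(0,1)$ is determined by the scales of layer $l$ and of its identity connection.

This polynomial has a linear term, as does that of Eq.~\ref{eq:lw}. Moreover, the scales may change during training. The next lemma extends Fact~\ref{fact:hs} in both respects. \emph{Proofs are deferred to Appendix~\ref{sec:proofs}.}

\begin{lemma}\label{lem:hard}
Every model of the form of Eq.~\ref{eq:H} has $\ALG\le\A$. More generally, fix the lists $P$ and the widths, and let $\mathcal E$ be a set of coefficient vectors $\bm\epsilon$, each with $\A\le B$. Then for every Lipschitz algorithm and every $\eta>0$,
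\[
\Pr\Big[\sup_{\bm\epsilon\in\mathcal E}H_{\bm\epsilon}(w(J))\le B+\eta\Big]\to1 .
\]
\end{lemma}

Thus every bound on $\A$ below also holds when the final scales are chosen after seeing $J$.

As a benchmark, we record how large the global optimum can be. The estimates are of a standard kind. Let
\[
h_p=\sum_{j=1}^p\frac1j,\qquad \ell(p)=h_p+\log h_p ,
\]
so that $\ell(p)=\log p+\log\log p+O(1)$. All constants implied by $O(\cdot)$ are absolute.

\begin{lemma}\label{lem:opt}
Every architecture of depth at most $p$, $p\ge2$, has $\OPT^2\le\ell(p)+O(1)$. The ResNet of Eq.~\ref{eq:res}, with equal widths and with $b_l=b$ fixed, has $\OPT^2=(1+o(1))\log p$ as $p\to\infty$.
\end{lemma}

Depth therefore does improve the global optimum of a ResNet, at the fastest possible rate.

\section{The barrier for residual nets}

None of this growth is available to Lipschitz algorithms.

\begin{theorem}\label{the:res}
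Let $p\ge2$, and suppose that $\xi$ is a product of $p$ affine functions with nonnegative coefficients. Then, for all widths,
\[
\ALG\le\A\le2\sqrt{1-1/p}.
\]
The hypothesis holds for the model of Littwin and Wolf (Eq.~\ref{eq:lw}) with every $\beta$, and for the ResNet with separate weights (Eq.~\ref{eq:res}) with every choice of scales.
\end{theorem}

The conventional network attains this bound, both with tied weights and with separate layers of equal widths~\citep[Theorem~2 and Corollaries~1.8, 1.9]{hs2023a}. It is the limit of the ResNet as $\beta\to\infty$ or $b_l\to1$. Hence the reduction in the mean number of critical points that Littwin and Wolf derive from~\citet{ab2013} does not lead to a lower attainable loss.

\section{Breaking the barrier}

\subsection{Orthogonal layer updates}

The energy of an architecture is affine in each layer. This allows an algorithm whose performance has an exact law in finite dimension.

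A \emph{schedule} is a finite sequence of pairs $(e_i,\Delta_i)$, $i=1,\dots,T$, where $e_i$ is a layer and $\Delta_i>0$. Let $q^{(0)}=0$, and obtain $q^{(i)}$ from $q^{(i-1)}$ by adding $\Delta_i$ to coordinate $e_i$. The algorithm starts from $w^{(0)}=0$. At step $i$ it does the following:
\begin{enumerate}
\item It projects the gradient $\nabla_{e_i}H(w^{(i-1)})$ onto the orthogonal complement of the directions already used in layer $e_i$. Call the result $g_i$.
\item It adds $\sqrt{\Delta_i}\,v_i$ to layer $e_i$, where $v_i=g_i/\|g_i\|$. If $g_i=0$, it obtains $v_i$ by projecting and normalizing an independent Gaussian vector instead.
\end{enumerate}
Thus $\|w_e^{(i)}\|^2=q_e^{(i)}$. Let $i^-$ be the previous step that updated layer $e_i$, and put
\begin{equation}\label{eq:D}
F_i=\partial_{e_i}\xi(q^{(i-1)}),\qquad D_i=F_i-F_{i^-}\ge0,
\end{equation}
with $F_{i^-}=0$ if there is no such step. Let $d_i$ be $\Lambda_{e_i}$ minus the number of earlier updates of layer $e_i$.

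\begin{lemma}\label{lem:law}
For every architecture and every schedule with $q^{(T)}=\one$ and all $d_i\ge1$,
\begin{equation}\label{eq:law}
H(w^{(T)})\ \overset{d}{=}\ \frac1{\sqrt\Lambda}\sum_{i=1}^T\sqrt{\Delta_iD_i}\;\chi_{d_i},
\end{equation}
where the $\chi_{d_i}$ are independent chi variables with $d_i$ degrees of freedom. The probability that $H(w^{(T)})$ falls below its mean by $u>0$ or more is at most $e^{-\Lambda u^2/2}$. Moreover,
\begin{equation}\label{eq:gain}
\ALG\ge\sum_{i=1}^T\sqrt{\alpha_{e_i}\Delta_iD_i}.
\end{equation}
\end{lemma}

The quantity $D_i$ measures the part of the gradient that is new since the layer was last updated. A layer can therefore be useful many times, provided that its gradient keeps growing and that it has kept some of its norm in reserve.

\subsection{The multi-exit network}

Take a chain of $p$ layers, and connect the output of each of the first $p-1$ layers to the output of the network by an identity connection. Set all scales to one. This \emph{multi-exit network} has
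\begin{equation}\label{eq:exit}
\xi(q)=\frac1p\sum_{r=1}^pq_1q_2\cdots q_r .
\end{equation}
Its identity connections start at the same vertices as those of the ResNet, and only their endpoints differ. Feeding intermediate layers to the output is a familiar device, used for instance in DenseNets~\citep{huang2017}.

Our schedule has $p+1$ rounds. In round $t\le p$, the layers $l=t,t-1,\dots,1$ are updated in this order, and the squared norm of layer $l$ is raised to
\begin{equation}\label{eq:Q}
Q_{t-l+1},\qquad\text{where}\quad Q_j=\frac{h_j}{h_{j+1}}=1-\frac1{(j+1)h_{j+1}} .
\end{equation}
The last round raises every norm to one.

\begin{theorem}\label{the:exit}
Consider the multi-exit network with $n\ge p+1$ weights in each layer. After $p(p+3)/2$ layer updates, the algorithm returns unit vectors $w=(w_1,\dots,w_p)$ such that, for every $u>0$,
\[
\Pr\Big[H(w)\ge\frac{h_p+\frac12\log h_p-6}{\sqrt{h_p}}-u\Big]\ge1-e^{-npu^2/2}.
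\]
With equal widths, this network has
\[
\ell(p)-12\le\ALG^2\le\OPT^2\le\ell(p)+O(1).
\]
\end{theorem}

By Lemma~\ref{lem:opt}, no architecture of depth $p$ improves on this energy by more than $O(1/\sqrt{\log p})$ as $\Lambda\to\infty$, even if it is optimized by exhaustive search.

The gain comes from the late updates. After its $j$th update, a layer retains a reserve of about $1/(j\log j)$ in squared norm, and each newly opened exit gives it a new gradient direction. Its $j$th update gains about $1/(jp\sqrt{\log p})$, so that every dyadic range of $j$ contributes equally.

\paragraph{Tied weights.} The separation can also be seen, to first order, without leaving the tied model of Eq.~\ref{eq:lw}. Scale the exits so that $\epsilon_1=0$ and $\epsilon_r^2=1/(r(h_p-1))$ for $2\le r\le p$. Comparing coefficients gives
\[
(h_p-1)\,\xi''(q)=\sum_{j=0}^{p-2}(j+1)q^j\ge\Big(\sum_{j=0}^{\lfloor p/2\rfloor-1}q^j\Big)^2\qquad(q\ge0).
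\]
With one group of weights and no linear term, $\ALG=\int_0^1\sqrt{\xi''}$~\citep{subag2021,hs2023a}. Hence $\ALG\ge h_{\lfloor p/2\rfloor}/\sqrt{h_p-1}=(1-o(1))\sqrt{\log p}$.

\section{The trainable energy of general architectures}

We now ask which features of a graph are needed for a large trainable energy. Fix an architecture and a trajectory. Let $\pi_e=\partial_e\xi(\one)$, which is the probability that a path drawn with probabilities $\epsilon_P^2$ contains the layer $e$. The ratio $y_e(t)=F_e(t)/\pi_e\in[0,1]$ is the fraction of the full gradient variance of this layer that is present at time $t$. Define a measure $\mu$ on $(0,1]$ by
\begin{equation}\label{eq:mu}
\int f\,d\mu=\sum_e\int_{\{t:F_e(t)>0\}}f(y_e)\,F_e\,q_e'\,dt .
\end{equation}
Its total mass is $\int_0^1\kappa\,(\xi\circ q)'\,dt\le1$.

\begin{lemma}\label{lem:cs}
For every trajectory, every $\eta\in(0,1]$ and every $a\in(0,1)$,
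\[
\Big(\sum_e\sqrt{\alpha_e}\int_0^1\sqrt{q_e'F_e'}\,dt\Big)^2
\le\Big(\log\frac1\eta+\frac1a\Big)\int\max\{1,(\eta/y)^a\}\,d\mu(y).
\]
\end{lemma}

A large energy thus requires $\mu$ to have mass at very small $y$. In other words, layers must be trained when their gradients are still far from full size. The graph limits the extent to which this can happen, in two ways.

The first concerns the number of \emph{shortcuts}, which we define as $s=\#\text{edges}-\#\text{vertices}+1$. A chain with $s$ additional connections has $s$ shortcuts.

\begin{theorem}\label{the:short}
Every architecture with at most $s$ shortcuts, of any depth, widths and scales, satisfies $\ALG^2\le\A^2\le\ell(s+1)+O(1)$. Some architecture with $s$ shortcuts has $\ALG^2\ge\ell(s+1)-12$.
\end{theorem}

The multi-exit network is therefore also optimal, up to an additive constant in $\ALG^2$, among all architectures with the same number of shortcuts. The ResNet has just as many shortcuts, and its failure is explained by a second parameter.

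\begin{definition}
A block of order $0$ is a bundle of one or more parallel edges. A block of order $k$ is a parallel composition of one or more branches, each of which is a series composition of one or more blocks of order $k-1$. An architecture has order $k$ if its graph is a block of order $k$.
\end{definition}

Conventional networks, parallel ensembles of them, and the ResNet of Eq.~\ref{eq:res} have order~$1$. ResNets with several layers in each block~\citep{he2016}, or with several such branches in each block~\citep{xie2017}, have order~$2$.

\begin{theorem}\label{the:nest}
Every architecture of order $k\ge1$, of any depth, widths and scales, satisfies
\[
\ALG^2\le\A^2\le\frac{(k+1)^{k+1}}{k^k}.
\]
In particular, $\ALG\le2$ for order $1$ and $\ALG\le\frac32\sqrt3<2.6$ for order $2$. For $k\ge2$, the suprema over all architectures of order $k$ satisfy
\[
k-O(\log k)\le\sup\ALG^2\le\sup\A^2\le k+O\big(\sqrt{k\log k}\big).
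\]
\end{theorem}

The lower bound is obtained from ResNets whose residual branches are themselves ResNets, recursively. We do not know the exact supremum for order $2$.

Thms.~\ref{the:exit} and~\ref{the:nest} also show that, with separate weights, the depth distribution of the ensemble does not determine the trainable energy, even up to a constant factor. A parallel ensemble of $p$ equally weighted conventional networks, of depths $1,\dots,p$, has the same depth distribution as the multi-exit network. Its order is $1$, and so its trainable energy is at most $2$.

\section{Conclusion}

In the spin glass model, growing scales deepen the ensemble of a ResNet, but they cannot carry a Lipschitz algorithm beyond the threshold of the conventional network. A different placement of the skip connections, trained by a schedule that deepens the ensemble gradually, comes within a vanishing distance of the best global optimum available at its depth. An unbounded trainable energy requires an unbounded number of shortcuts and, in series-parallel designs, unbounded nesting. We leave open whether plain gradient descent obtains a similar gain, and whether the separation survives without the independence approximation.

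\appendix

\section{Summary of notations}
\label{sec:notations}

The recurring symbols are listed in Table~\ref{tab:notations}.

\begin{table}[h!]
\caption{Notations}
\label{tab:notations}
\begin{center}
\begin{tabular}{ll}
\textbf{SYMBOL} & \textbf{DESCRIPTION}\\ \hline
$p,\ s,\ k$ & Depth, number of shortcuts and order of an architecture\\
$\Lambda,\ \Lambda_e$ & Number of weights, in total and in layer $e$\\
$\alpha_e,\ \lambda_e$ & Width of a layer and scale of an edge\\
$\epsilon_P,\ J_P$ & Coefficient and Gaussian tensor of the path $P$\\
$H,\ \xi$ & Energy and its covariance polynomial\\
$\OPT,\ \ALG$ & Global optimum and trainable energy\\
$\A$ & The variational value of Eq.~\ref{eq:A}\\
$\kappa,\ q_e,\ F_e$ & A trajectory and its gradient variances\\
$\pi_e,\ y_e,\ \mu$ & $\partial_e\xi(\one)$, the ratio $F_e/\pi_e$, and the measure of Eq.~\ref{eq:mu}\\
$\Delta_i,\ F_i,\ D_i$ & Squared step length, gradient variance and new variance at step $i$\\
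$h_j,\ \ell(j)$ & The harmonic number ($h_0=0$), and $h_j+\log h_j$\\
\end{tabular}
\end{center}
\end{table}

\section{Proofs}
\label{sec:proofs}

We use the following standard consequence of a net argument. For a fixed model there is a constant $C$ such that, with probability tending to one,
\begin{equation}\label{eq:inj}
|\langle J_P,u_1\otimes\cdots\otimes u_{|P|}\rangle|\le C\sqrt\Lambda
\qquad\text{for all $P$ and all unit vectors $u_j$.}
\end{equation}
When we apply Fact~\ref{fact:hs}, we condition on the seed and on any Gaussian coordinates on which the energy does not depend.

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
Fix $\delta>0$. Add a group $w_0$ of $\lfloor\delta\Lambda\rfloor$ weights to every list $P$. The new model $\tilde H$ has the polynomial $q_0\xi(q)$, which has no linear terms, and the widths $\delta/(1+\delta)$ and $\alpha_e/(1+\delta)$. If $w_0$ is fixed to the first basis vector, then $\tilde H$ becomes a copy of $H$ multiplied by $(1+\delta)^{-1/2}+o(1)$. So a Lipschitz algorithm for $H$ gives one for $\tilde H$.

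Consider Eq.~\ref{eq:A} for the new model. The terms with $e\ne0$ are $(1+\delta)^{-1/2}$ times those of the old model, with $\kappa q_0$ in place of $\kappa$. The integral with $e=0$ is at most $1$ by Cauchy--Schwarz. The new variational value is therefore at most $(\A+\sqrt\delta)/\sqrt{1+\delta}$. Fact~\ref{fact:hs}, with $\delta$ small, now gives $\Pr[H(w(J))\ge\A+\eta]\to0$ for every $\eta>0$.

On the event of Eq.~\ref{eq:inj}, $H_{\bm\epsilon}(w)$ is Lipschitz in $\bm\epsilon$, uniformly in $w$ and $\Lambda$. The second claim follows by a union bound over a finite net of the bounded, finite-dimensional set $\mathcal E$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
\emph{Upper bound.} Since $H$ is affine in each layer, its maximum is attained on the product of the unit spheres. Let $\nu$ be the uniform probability measure on this product. Fix $\rho\in(0,1)$ and put $I=-\frac12\log(1-\rho^2)$. For any $w$ in the product of spheres, the product of caps $\{u:\langle u_e,w_e\rangle\ge\rho\text{ for all }e\}$ has measure $e^{-\Lambda(I+o(1))}$. The mean of $u_e$ on its cap is $\rho_ew_e$, for a deterministic $\rho_e\ge\rho$. Hence the mean of $H$ on the product of caps is $\bar H(w)=H((\rho_ew_e)_e)$. For $\theta>0$, two applications of Jensen's inequality give
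\[
\theta\Lambda\,\E\max_w\bar H(w)-\Lambda(I+o(1))\le\E\log\int e^{\theta\Lambda H}d\nu\le\frac{\theta^2\Lambda}2 .
\]
With $\theta=\sqrt{2I}$ we get $\E\max\bar H\le\sqrt{2I}+o(1)$.

The coefficients of $\bar H$ are at least $\rho^p\epsilon_P$. So $\bar H$ has the law of $\rho^pH$ plus an independent centered Gaussian field, which implies $\E\max\bar H\ge\rho^p\E\max H$. Choosing $1-\rho^2=1/(ph_p)$ yields
\[
\OPT^2\le\Big(1-\frac1{ph_p}\Big)^{-p}\log(ph_p)\le\big(1+O(1/h_p)\big)\,\ell(p)=\ell(p)+O(1).
\]

\emph{Lower bound for the ResNet.} Let every layer have $n$ weights, and fix $\delta\in(0,\frac12)$. Call two points of the product of spheres close if their overlaps $q_l=\langle w_l,w_l'\rangle$ satisfy $\sum_l(1-|q_l|)\le p\delta$. For close points, the AM--GM inequality gives $\prod_l(1-q_l^2)\le(2\delta)^p$. When $w'$ is uniform, the $q_l$ are independent, with densities at most $\sqrt n(1-q^2)^{(n-3)/2}$ on $[-1,1]$. So the points close to a given one have measure at most $(2\sqrt n)^p(2\delta)^{p(n-3)/2}$.

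Take a maximal set of pairwise non-close points, of size $M$. Every point is close to one of them, and hence $2\log M\ge\Lambda(\log\frac1{2\delta}-o(1))$. Two distinct points of the set have
\[
|\xi(q)|\le\prod_{l=1}^p\big(1-b(1-|q_l|)\big)\le e^{-bp\delta}.
\]
The Sudakov--Fernique comparison with $M$ independent Gaussians of variance $(1-e^{-bp\delta})/\Lambda$ gives $\OPT^2\ge(1-e^{-bp\delta})\log\frac1{2\delta}$. Take $\delta=(\log p)/p$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{the:res}]
Write $\xi=L_1\cdots L_p$ and fix a trajectory. Since $\sum_e\alpha_e=1$, its value in Eq.~\ref{eq:A} is at most $\int_0^1\sqrt S\,dt$, where
\[
S=\sum_eq_e'F_e'=\kappa'\,(\xi\circ q)'+\kappa\,\langle q',\nabla^2\xi(q)\,q'\rangle .
\]
Put $x=(\xi\circ q)^{1/p}$ and $v=\kappa x^{p-1}$. Both are nondecreasing, with values in $[0,1]$.

We first discard the times $t\in(0,1)$ at which $v=0$. A nonnegative $C^1$ function has zero derivative at an interior zero. At such a time we therefore have $\sum_eq_e'F_e=\kappa(\xi\circ q)'=0$. So for each $e$, either $q_e'=0$ or $F_e=F_e'=0$, and hence $S=0$.

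Where $v>0$, let $u_i=(L_i\circ q)'/(L_i\circ q)$, so that $\sum_iu_i=px'/x$. Since the $L_i$ are affine,
\[
\langle q',\nabla^2\xi\,q'\rangle=x^p\Big[\Big(\sum_iu_i\Big)^2-\sum_iu_i^2\Big]
\le\Big(1-\frac1p\Big)x^p\Big(\sum_iu_i\Big)^2=p(p-1)x^{p-2}(x')^2 .
\]
It follows that $S\le p\,x'v'$. Let $\gamma=\frac{p-2}{2(p-1)}$. Then $v^\gamma\le x^{p/2-1}$, and the AM--GM inequality gives
\[
\sqrt S\le\frac{\sqrt{p(p-1)}}2\Big(v^\gamma x'+\frac{v^{-\gamma}v'}{p-1}\Big)
\le\frac{\sqrt{p(p-1)}}2\Big(x^{p/2-1}x'+\frac{v^{-\gamma}v'}{p-1}\Big).
\]
Each of the two terms in the last parentheses has integral at most $2/p$. Thus $\A\le2\sqrt{1-1/p}$.

The polynomial of Eq.~\ref{eq:res} is already in product form. That of Eq.~\ref{eq:lw} is a positive multiple of $q\,f(\beta^2q)$, where
\[
f(u)=\sum_{j=0}^{p-1}\binom{p-1}j^2u^j=(1-u)^{p-1}\,\mathcal P_{p-1}\Big(\frac{1+u}{1-u}\Big)
\]
and $\mathcal P_{p-1}$ is the Legendre polynomial. This classical identity is the one that \citet{lw2016} use to estimate $z$. The polynomial $\mathcal P_{p-1}$ has $p-1$ distinct roots $y\in(-1,1)$, and each gives a negative root $(y-1)/(y+1)$ of $f$. So $f$ is a product of $p-1$ affine functions with positive coefficients.
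\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:law}]
We have $H(0)=0$. Since $H$ is affine in each layer, step $i$ increases it by exactly $\sqrt{\Delta_i}\|g_i\|$. It remains to find the joint law of the norms $\|g_i\|$.

Regard $J$ as one standard Gaussian vector. For a step $i$ with $e_i=e$, define the linear map
\[
B_iv=\Big(\epsilon_P\;v\otimes\bigotimes_{f\in P\setminus\{e\}}w_f^{(i-1)}\Big)_{P\ni e},
\]
where $v$ is placed in the slot of layer $e$, and the components of paths that avoid $e$ are zero. Then $\nabla_eH(w^{(i-1)})=\Lambda^{-1/2}B_i^\top J$. The increments within each layer are orthogonal, so $\langle w_f^{(i)},w_f^{(j)}\rangle=q_f^{(j)}$ for $j\le i$. Therefore
\begin{equation}\label{eq:BB}
B_i^\top B_j=F_j\,\mathrm{Id}\qquad\text{whenever $j\le i$ and $e_j=e_i$.}
\end{equation}

Let $\Pi_i$ be the projection used at step $i$, which has rank $d_i$. Put $U_i=(B_i-B_{i^-})\Pi_i$, with $B_{i^-}=0$ at the first update of a layer. The gradient computed at step $i^-$ lies in the span of the directions used in layer $e$ up to and including that step, so $\Pi_i$ annihilates it. Hence
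\[
g_i=\Lambda^{-1/2}U_i^\top J .
\]
By Eq.~\ref{eq:BB}, $U_i^\top U_i=D_i\Pi_i$, and $U_i^\top U_j=0$ for earlier steps $j$ of the same layer. We also have $U_i^\top U_j=0$ for earlier steps $j$ of another layer. Indeed, only paths through both layers contribute to this product. On such a path, the slot of layer $e$ holds a vector in the range of $\Pi_i$ for $U_i$, and earlier values of $w_e$ for $U_j$. These are orthogonal.

Condition on the seed. The map $U_i$ is determined by $g_1,\dots,g_{i-1}$. By induction on $i$, conditionally on these vectors, the component of $J$ orthogonal to the ranges of $U_1,\dots,U_{i-1}$ is a standard Gaussian vector in that orthogonal complement. For the induction step, note that the range of $U_i$ lies in this complement, and that $g_i$ reveals exactly the projection of $J$ onto that range. Thus $g_i$ is conditionally distributed as $N(0,D_i\Pi_i/\Lambda)$. The conditional law of $\|g_i\|$ is that of $\sqrt{D_i/\Lambda}\,\chi_{d_i}$, which does not depend on the past. This proves Eq.~\ref{eq:law}.

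Since $\xi$ is affine in each variable, $\sum_i\Delta_iD_i\le\sum_i\Delta_iF_i=\xi(\one)=1$. The right side of Eq.~\ref{eq:law} is therefore a $\Lambda^{-1/2}$-Lipschitz function of a standard Gaussian vector, which gives the tail bound. As $\Lambda\to\infty$, it converges in probability to the right side of Eq.~\ref{eq:gain}.

Finally, we make the algorithm Lipschitz. Give the auxiliary Gaussian vectors the covariance $\mathrm{Id}/\Lambda$. Almost surely they are used exactly at the steps with $D_i=0$. For a fixed seed, let $\Omega$ be the set of $J$ for which this is so, Eq.~\ref{eq:inj} holds, and every vector that is normalized has norm at least $c$. For a small constant $c>0$, we have $J\in\Omega$ with probability tending to one. For $J,J'\in\Omega$ and $w,w'$ in the product of balls,
\[
\|\nabla_eH_J(w)-\nabla_eH_{J'}(w')\|\le C'\|w-w'\|+\Lambda^{-1/2}\|J-J'\|,
\]
with $C'$ independent of $\Lambda$. The projections are Lipschitz in the earlier directions, and normalization is $(2/c)$-Lipschitz on vectors of norm at least $c$. By induction over the $T$ steps, the output is $\tau\Lambda^{-1/2}$-Lipschitz on $\Omega$, with $\tau$ independent of $\Lambda$ and of the seed. Extend it to all $J$ by Kirszbraun's theorem, and project onto the product of balls.
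\end{proof}

\begin{proof}[Proof of Thm.~\ref{the:exit}]
No layer is updated more than $p+1$ times, so Lemma~\ref{lem:law} applies with $\Lambda=np$. Consider the update of layer $l$ in round $t\le p$. It is update number $j=t-l+1$ of this layer. At that moment, $q_i=Q_{t-i}$ for $i<l$, $q_i=Q_{t-i+1}$ for $l<i\le t$, and $q_i=0$ for $i>t$. The products telescope:
\[
\prod_{i<l}q_i=\frac{h_j}{h_t},\qquad\prod_{l<i\le r}q_i=\frac{h_{t-r+1}}{h_j}\quad(l\le r\le t).
\]
With $S_j=h_1+\dots+h_j$, the gradient variance of this step is therefore $F=S_j/(ph_t)$.

For $j\ge2$, the previous update of the layer took place in round $t-1$. Using $h_t=h_{t-1}+1/t$, $S_{j-1}\le(j-1)h_j$ and $h_{t-1}\ge1$, we get
\[
D=\frac{S_j}{ph_t}-\frac{S_{j-1}}{ph_{t-1}}
=\frac1{ph_t}\Big(h_j-\frac{S_{j-1}}{t\,h_{t-1}}\Big)
\ge\frac{h_j}{ph_p}\Big(1-\frac{j-1}t\Big).
\]
The final bound also holds for $j=1$. The step has
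\[
\Delta=Q_j-Q_{j-1}=\frac1{jh_j}-\frac1{(j+1)h_{j+1}}=\frac{h_j+1}{j(j+1)h_jh_{j+1}} .
\]
Since $h_j+1=h_{j+1}+\frac j{j+1}$,
\[
\Delta\,h_j=\frac1{j(j+1)}+\frac1{(j+1)^2h_{j+1}}\ge c_j^2,
\qquad\text{where}\quad c_j=\frac{\sqrt{1+1/h_{j+1}}}{j+1}.
\]

A chi variable has variance at most one, so $\E\chi_{n-j+1}\ge\sqrt{n-j}\ge\sqrt n\,(1-j/p)$. We insert these bounds into Eq.~\ref{eq:law}, use $\sqrt x\ge x$ on $[0,1]$, and drop the nonnegative contribution of the last round:
\[
\sqrt{h_p}\;\E H(w)\ge\sum_{j=1}^pc_j\cdot\Big(1-\frac jp\Big)\cdot\frac1p\sum_{t=j}^p\Big(1-\frac{j-1}t\Big).
\]
The inner sum is at least $\sum_{t=j+1}^p(1-j/t)\ge p-j-j\log(p/j)$. The two factors that multiply $c_j$ lie in $[0,1]$, and $xy\ge x+y-1$ for such numbers. Hence
\[
\sqrt{h_p}\;\E H(w)\ge\sum_{j=1}^pc_j-\sum_{j=1}^pc_j\,\frac jp\Big(2+\log\frac pj\Big).
\]
We have $jc_j\le\sqrt{5/3}<1.3$ and $\sum_{j\le p}\log(p/j)\le p$, so the second sum is at most $3.9$. For the first sum, use $\sqrt{1+x}\ge1+\frac x{2+x}$ and $2h_{j+1}+1\le2(h_j+1)$:
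\[
\sum_{j=1}^pc_j\ge h_{p+1}-1+\frac12\sum_{j=1}^p\frac{h_{j+1}-h_j}{h_j+1}
\ge h_p-1+\frac12\log\frac{h_{p+1}+1}2\ge h_p+\frac12\log h_p-1.4 .
\]
Thus $\E H(w)\ge(h_p+\frac12\log h_p-6)/\sqrt{h_p}$ for every $n\ge p+1$. Lemma~\ref{lem:law} gives the tail bound and, as $n\to\infty$, the same lower bound on $\ALG$. Consequently $\ALG^2\ge2\sqrt{h_p}\,\ALG-h_p\ge\ell(p)-12$. The upper bound is Lemma~\ref{lem:opt}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cs}]
Let $\omega(y)=\max\{1,(\eta/y)^a\}$. We have $F_e'=0$ almost everywhere on $\{F_e=0\}$, so we may integrate over $\{F_e>0\}$ only. By Cauchy--Schwarz,
\[
\Big(\int\sqrt{q_e'F_e'}\,dt\Big)^2\le\int\frac{y_e'}{y_e\,\omega(y_e)}\,dt\cdot\int\omega(y_e)F_eq_e'\,dt .
\]
Since $y_e$ is nondecreasing, the first factor is at most $\int_0^1\frac{dy}{y\omega(y)}=\log\frac1\eta+\frac1a$. Sum over $e$, and apply Cauchy--Schwarz once more with $\sum_e\alpha_e=1$.
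\end{proof}

\begin{proof}[Proof of Thm.~\ref{the:short}]
The lower bound is Thm.~\ref{the:exit} with $p=s+1$.

For the upper bound, sum the out-degree minus one over all vertices except the output. The result is the number of shortcuts, and the same holds for the in-degrees and the input. So at most $2s$ vertices have in-degree or out-degree above one. Cutting the graph at these vertices partitions its edges into directed segments. A path that uses one edge of a segment uses all of it, and every path consists of at most $K=2s+1$ segments.

Fix a trajectory and a segment $\sigma$ that contains a layer. Let $X_\sigma$ be the product of $q_e$ over the layers of $\sigma$. Then $\xi=V_\sigma+X_\sigma W_\sigma$, where the polynomials $V_\sigma,W_\sigma$ do not involve these layers. Put $M_\sigma=\kappa\,W_\sigma(q)$ and $\pi_\sigma=W_\sigma(\one)$. The number $\pi_\sigma$ is the probability that a random path uses $\sigma$, so $\sum_\sigma\pi_\sigma\le K$. The layers $e\in\sigma$ satisfy
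\[
\pi_e=\pi_\sigma,\qquad F_e\ge M_\sigma X_\sigma,\qquad\sum_{e\in\sigma}F_eq_e'=M_\sigma X_\sigma' .
\]
Thus $y_e(t)\le y$ implies $M_\sigma(t)X_\sigma(t)\le y\pi_\sigma$. The times that satisfy the latter inequality, if there are any, form an interval $[0,t_*]$. Since $M_\sigma$ is nondecreasing,
\[
\int_0^{t_*}M_\sigma X_\sigma'\,dt\le M_\sigma(t_*)X_\sigma(t_*)\le y\pi_\sigma .
\]
Summing over the segments gives $\mu((0,y])\le Ky$. It follows that
\[
\int\max\{1,\sqrt{\eta/y}\}\,d\mu(y)\le1+\int_1^\infty\mu\big((0,\eta/u^2]\big)\,du\le1+K\eta .
\]
Lemma~\ref{lem:cs}, with $a=\frac12$ and $\eta=1/(Kh_K)$, now gives
\[
\A^2\le\Big(1+\frac1{h_K}\Big)\big(\log K+\log h_K+2\big)\le\ell(s+1)+O(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Thm.~\ref{the:nest}]
To each block we attach its unnormalized polynomial $X$. This is the sum, over the paths through the block, of the product of the squared scales and of the variables $q_e$ along the path. Parallel composition adds polynomials in disjoint sets of variables, and series composition multiplies them.

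\emph{Upper bounds.} Fix a trajectory and $\theta\in(0,1)$, and evaluate all polynomials along $q(t)$. We claim that for every block $X$ of order $k$, and every continuous nondecreasing function $\phi\ge0$,
\begin{equation}\label{eq:ind}
\sum_e\big(\partial_eX(\one)\big)^{1-\theta}\int_0^1\phi\,(\partial_eX)^\theta\,dq_e\le\theta^{-k}\int_0^1\phi\,dX .
\end{equation}
For $k=0$ the polynomial is affine, and equality holds. Both sides are additive under parallel composition and homogeneous of degree one in $X$. For the induction step it therefore suffices to treat $X=\prod_iX_i$, where the $X_i$ have order $k-1$ and $X_i(\one)=1$.

Let $Z_i=\prod_{j\ne i}X_j$. A layer $e$ of the $i$th factor has $\partial_eX=Z_i\,\partial_eX_i$, and $Z_i(\one)=1$. Apply the induction hypothesis to $X_i$ with the nondecreasing function $\phi Z_i^\theta$. The left side of Eq.~\ref{eq:ind} is then at most
\[
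\theta^{-(k-1)}\sum_i\int\phi\,Z_i^\theta\,dX_i\le\theta^{-(k-1)}\int_{\{X>0\}}\phi\,X^{\theta-1}\,dX .
\]
To see this inequality, recall that $dX=\sum_iZ_i\,dX_i$. Where $X>0$, we have $Z_i\ge X$ and hence $Z_i^\theta\le Z_iX^{\theta-1}$. Almost everywhere on $\{X=0\}$, each $Z_iX_i'$ vanishes, and so does $Z_i^\theta X_i'$.

The function $\phi$ is nondecreasing in time, and $X^{\theta-1}$ is nonincreasing. By Chebyshev's integral inequality for the measure $dX$, the last integral is at most $\int\phi\,dX$ times the average of $x^{\theta-1}$ over $[X(q(0)),1]$. This average is at most the average over $[0,1]$, which is $1/\theta$. (If $X$ is constant in time, the integral is zero.) This proves Eq.~\ref{eq:ind}.

Taking $X=\xi$, $\phi=\kappa^\theta$ and $\theta=1-a$ gives
\[
\int y^{-a}\,d\mu(y)\le(1-a)^{-k}.
\]
Lemma~\ref{lem:cs}, with $\eta=1$ and $a=1/(k+1)$, yields $\A^2\le(k+1)^{k+1}/k^k$. For $k\ge2$, we may instead take $a=\sqrt{(\log k)/k}$ and define $\eta$ by $\eta^a=(1-a)^k/k$. The integral in Lemma~\ref{lem:cs} is then at most $1+\eta^a(1-a)^{-k}=1+1/k$, and
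\[
\log\frac1\eta+\frac1a=\frac{-k\log(1-a)+\log k+1}a=k+O\big(\sqrt{k\log k}\big).
\]

\emph{Lower bound.} We allow unnormalized polynomials $X$ with $X(0)=0$, and schedules that end at any positive vector $q^{(T)}$. Define $F_i$ and $D_i$ by Eq.~\ref{eq:D}, with $X$ in place of $\xi$. The \emph{gain} and the \emph{ratio} of the schedule are
\[
G=\sum_i\sqrt{\alpha_{e_i}\Delta_iD_i},\qquad R=\frac{G^2}{X(q^{(T)})}.
\]
Dividing $q_e$ by $q_e^{(T)}$, and multiplying $\lambda_e^2$ by the same number, changes neither the products $\Delta_iD_i$ nor the final value of $X$. Normalizing $X$ does not change $R$. By Lemma~\ref{lem:law}, the same graph therefore has scales for which $\ALG^2\ge R$. Let $R_k$ be the supremum of the ratios over architectures of order $k$ and their schedules. It is finite by the upper bound, and a single layer gives $R_0\ge1$.

Take an architecture of order $k$, with widths $\alpha_e$ and a schedule of ratio $R>0$. From $m$ disjoint copies of it, form the architecture of order $k+1$ with the polynomial
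\[
Y=X_1\prod_{j=2}^m(1+X_j)
\]
and the widths $\alpha_e/m$. Here $X_j$ is the polynomial of the $j$th copy, multiplied by a positive constant that is chosen below. This multiplication amounts to rescaling the edges that leave the input of the copy. The new schedule has $m$ stages, and stage $j$ has two parts.
\begin{enumerate}
\item[(a)] Run the given schedule on copy $j$. Choose the constant in $X_j$ so that this increases $Y$ by exactly $R$. The choice does not affect earlier stages, during which $X_j=0$.
\item[(b)] Update each layer $e$ of each of the copies $1,\dots,j-1$ once. Choose $\Delta$ so that the update increases $Y$ by $\Delta F=\alpha_e/j$. This is possible because all variables of these copies are already positive, so that $F>0$.
\end{enumerate}

During part (a), the derivative $\partial Y/\partial X_j$ is a positive constant. So all the $D_i$ of the given schedule are multiplied by the same factor $R/X(q^{(T)})$, and the gain of this part is $R/\sqrt m$.

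Part (b) increases $Y$ by $(j-1)/j<1$. Hence the value $Y_j$ of $Y$ after part (a) of stage $j$ is at most $j(R+1)$. For $j\ge2$, part (a) multiplies $\partial_eY$ by $Y_j/(Y_j-R)$ for every layer $e$ of an earlier copy. The previous update of $e$ took place before that, and no update decreases $\partial_eY$. Each update in part (b) therefore has
\[
\frac DF\ge1-\frac{Y_j-R}{Y_j}\ge\frac{R}{j(R+1)} .
\]
Writing $\zeta=\sqrt{R/(R+1)}$, its gain is
\[
\sqrt{\frac{\alpha_e}m\cdot\Delta F\cdot\frac DF}\ge\frac{\alpha_e\,\zeta}{j\sqrt m}.
\]

Since $\sum_{j\le m}(j-1)/j=m-h_m$, the total gain is at least $(mR+(m-h_m)\zeta)/\sqrt m$, and the final value of $Y$ is $mR+m-h_m$. Letting $m\to\infty$, and using $x^2/y\ge2x-y$, we obtain
\[
R_{k+1}\ge\frac{(R+\zeta)^2}{R+1}\ge R+2\zeta-1 .
\]
Now let $R$ tend to $R_k$:
\[
R_{k+1}-R_k\ge2\sqrt{\frac{R_k}{R_k+1}}-1 .
\]
For $R_k\ge1$ the right side is at least $\sqrt2-1>0.4$, so $R_k\ge1+0.4k$ by induction. The right side is also at least $1-1/R_k$. Consequently,
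\[
R_k\ge k-\sum_{j<k}\frac1{1+0.4j}=k-O(\log k).\qedhere
\]
\end{proof}

\end{document}
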